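# A short proof of the exponential bound for estimating the number of mean square derivatives of a Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanke and Vial introduced an estimator $\widehat r_n$ of the number $r_0$ of mean square derivatives of a Gaussian process sampled along a regular design. They proved an exponential bound for $\mathbb P(\widehat r_n\ne r_0)$ under assumptions that include an off-diagonal bound on a derivative of the covariance and a lower bound on conditional variances. We give a short, self-contained proof of their theorem, based on Rolle's theorem and two Gaussian integrals. Under their assumptions on the process, the design and the threshold, it shows that $\mathbb P(\widehat r_n\neq r_0)=\mathcal O(e^{-cn})$ for every $c>0$. For the threshold $\ln n$, it gives $\mathcal O(e^{-cn\ln n})$ for some $c>0$.

*MSC:* 62M; 60G15; 60G17

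*Keywords:* Smoothness estimation; Gaussian processes; Lagrange interpolation; Local nondeterminism; Small ball probabilities

## 1. Introduction

Consider a real Gaussian process $X$ on $[0,1]$ having $r_0$ derivatives in quadratic mean, the last of which has Hölder exponent $\beta_0\in[0,1[$. Both parameters are unknown, and one path is observed at $n+1$ times. Blanke and Vial [3] interpolate every second observation by piecewise polynomials of degree $r$ and compute the residuals at the other times. Their estimator $\widehat r_n$ is one less than the first degree at which the rescaled residuals exceed a threshold. Under the conditions recalled in Sections 2 and 3.2, their main result [3, Theorem 3.1] is that, for some $C>0$,

$$
\mathbb P(\widehat r_n\ne r_0)=\mathcal O\big(e^{-C\varphi_n(\beta_0)}\big),\qquad 
\varphi_n(\beta_0)=\begin{cases} n&\text{if }\beta_0<1/2,\\ n/\ln n&\text{if }\beta_0=1/2,\\ n^{2-2\beta_0}&\text{if }\beta_0>1/2.\end{cases}\tag{1.1}
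$$

The result was announced in [2], and we know of no proof other than that of [3]. That proof starts from a two-variable Taylor expansion of the covariance of the residuals. It then bounds the interpolation error from both sides and estimates sums of covariances in four cases. Finally, it shows that the criterion concentrates around its mean, using the Hanson–Wright inequality [8], a tool applied earlier to quadratic variations by Klein and Giné [9]. Exponential bounds for related estimators appear in ([4], finite differences, equidistant designs) and ([5], divided differences, regular designs). The three regimes of (1.1) recur in [5], where they are removed under a condition on a higher derivative of the covariance.

Our proof does not use concentration around the mean. It treats the two possible errors by different arguments.

- *Stopping too late* requires the vector of residuals of degree $r_0+1$ to lie in a ball that is small on its natural scale. Each residual involves one observation that enters no other residual. This bounds the density of the vector, and a volume estimate finishes the argument. No estimate of correlations is needed.
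- *Stopping too early* requires large residuals at some degree $r\le r_0$. Since the threshold tends to infinity, it suffices that their means and their covariance matrix remain bounded. One crude estimate gives this for all such $r$ and all $\beta_0$.

Under the same conditions as in [3], this gives (1.1) with $\varphi_n(\beta_0)$ replaced by $n$ and with $C$ arbitrary.

The tools have known sources. Bounding a Gaussian density through successive conditional variances goes back to Berman's local nondeterminism [1], which Monrad and Rootzén [10] used for small ball estimates. Lemma 4.1 is a variant of the textbook argument for the Lagrange remainder [6, Chapter 3], and we transfer it to $X$ by the duality behind the reproducing kernel estimates of [11]. From [3] we keep the row sum bound on eigenvalues, the separation of neighbouring and distant blocks, and the use of condition A2.1(iv) between consecutive knots. In [3], that condition only serves to bound the mean of the criterion from below. Our main observation is that it controls the joint density of the residuals.

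Section 2 fixes the assumptions and the design. The results are stated in Section 3 and proved in Section 4.

## 2. The general framework

### 2.1. Assumptions

Let $X=\{X(t),\,t\in[0,1]\}$ be a real Gaussian process, not necessarily centered, with covariance $K$. We write $\|Y\|_2=(\mathrm E\,Y^2)^{1/2}$. The hypotheses of [3] are as follows, with $r_0\in\mathbb N_0$, $\beta_0\in[0,1[$, $r_0+\beta_0>0$ and positive constants $A_1,A_2,A_3$.

**Assumption 2.1 (A2.1).**

(i) The mean square derivatives $X^{(0)},\dots,X^{(r_0)}$ exist and are mean square continuous.

(ii) $\|X^{(r_0)}(s)-X^{(r_0)}(t)\|_2\le A_1|s-t|^{\beta_0}$ for all $s,t$.

(iii) For $s\neq t$, the mixed derivative $K^{(r_0+1,r_0+1)}(s,t)$ of $K^{(r_0,r_0)}$ exists, and
$$|K^{(r_0+1,r_0+1)}(s,t)|\le A_2|s-t|^{2\beta_0-2}.$$

(iv) For $0\le a<t<b\le1$ and $\mathcal F_{a,b}=\sigma\big(X(s),\ s\in[0,a]\cup[b,1]\big)$,
$$\big\|X(t)-\mathrm E(X(t)\mid\mathcal F_{a,b})\big\|_2\ge A_3\Big(\frac{(b-t)(t-a)}{b-a}\Big)^{r_0+\beta_0}.$$

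Conditions (iii) and (iv) originate in [7] and [11] respectively. Examples, including integrated fractional Brownian motions, are listed in [3, Section 2.1]. We use (ii) only in Corollary 3.1.

By (i), for every square integrable $Y$, the functions $t\mapsto \mathrm E(X(t)Y)$ and $t\mapsto\operatorname{Cov}(X(t),Y)$ are of class $C^{r_0}$. Their derivatives of order $r\le r_0$ are obtained by replacing $X$ with $X^{(r)}$. In particular, $K^{(r,r)}(s,t)=\operatorname{Cov}(X^{(r)}(s),X^{(r)}(t))$ for $r\le r_0$.

### 2.2. The sampling scheme

The observation times $0=u_0<\dots<u_n=1$ are given by $\int_0^{u_i}\psi(t)\,\mathrm dt=i/n$, where $\psi$ is a positive continuous density on $[0,1]$. With $m_1=1/\max\psi$ and $m_2=1/\min\psi$, we have

$$\frac{m_1}{n}\le u_{i+1}-u_i\le \frac{m_2}{n}.\tag{2.1}$$

We call $t_k=u_{2k}$ the knots and $\bar t_k=u_{2k+1}$ the test points. For an integer $1\le r\le n/2$, put $\widetilde n_r=\lfloor n/(2r)\rfloor$ and $N_r=r\widetilde n_r$, and define the blocks

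$$\mathcal I_p=[t_{pr},t_{(p+1)r}],\qquad p=0,\dots,\widetilde n_r-1 .$$

Each block contains $r+1$ knots and $r$ test points. By (2.1), the lengths and mutual distances of the blocks satisfy

$$|\mathcal I_p|\le\frac{2rm_2}{n},\qquad \operatorname{dist}(\mathcal I_p,\mathcal I_q)\ge\frac{2rm_1}{n}\,(|p-q|-1).\tag{2.2}$$

## 3. Main results

For a function $f$, let $\widetilde f_r$ be equal, on each block, to the polynomial of degree at most $r$ that agrees with $f$ at the knots of that block. Thus $\widetilde f_r(s)$ is a linear combination of values of $f$ at knots, with coefficients independent of $f$. The rescaled residuals

$$Z_{k,r}=n^r\big(X(\bar t_k)-\widetilde X_r(\bar t_k)\big),\qquad k=0,\dots,N_r-1,$$

form a Gaussian vector. The empirical criterion is

$$Q_r=\frac1{N_r}\sum_{k=0}^{N_r-1}Z_{k,r}^2 .$$

Constants below may depend on $\psi$, on the law of $X$ and on the parameters in A2.1. They do not depend on $n$ or $h$.

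### 3.1. Upper and lower tails of the error of interpolation

**Proposition 3.1.** *Assume* A2.1(i), (iii). *There is $C_1>0$ such that, for $1\le r\le r_0$, $n\ge 2r$ and $h>0$,*

$$\mathbb P(Q_r\ge h)\le\big(2e^{-h/C_1}\big)^{N_r}.$$

**Proposition 3.2.** *Assume* A2.1(iv). *There is $C_2>0$ such that, for $r=r_0+1$, $n\ge2r$ and $h>0$,*

$$\mathbb P(Q_r<h)\le\big(C_2\,h\,n^{2\beta_0-2}\big)^{N_r/2}.$$

### 3.2. Estimation of the parameter $r_0$

Given a threshold $h_n>0$ and a maximal degree $p_n\le n/2$, the estimator of [3] is

$$\widehat r_n=\min\big\{r\in\{1,\dots,p_n\}:\ Q_r\ge h_n\big\}-1 ,$$

with a fixed value outside $\mathbb N_0$ when no $r$ qualifies. For asymptotic statements we require

$$h_n\to\infty,\qquad n^{2\beta_0-2}h_n\to0,\qquad p_n\ge r_0+1\ \text{ for large } n.\tag{3.1}$$

Every choice allowed in [3] satisfies (3.1). There, the two limits are among the conditions on $h_n$, and $p_n$ is either the integer part of an iterated logarithm of $n$, or one more than a known upper bound for $r_0$.

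**Theorem 3.1.** *Assume* A2.1(i), (iii), (iv). *If $n\ge4(r_0+1)$ and $p_n\ge r_0+1$, then*

$$\mathbb P(\widehat r_n\ne r_0)\le r_0\big(2e^{-h_n/C_1}\big)^{n/4}+\big(C_2\,h_n\,n^{2\beta_0-2}\big)^{n/8}.\tag{3.2}$$

*Under* (3.1), *it follows that $\mathbb P(\widehat r_n\ne r_0)=\mathcal O(e^{-cn})$ for every $c>0$, and in particular* (1.1) *holds. If moreover $h_n=\ln n$, then $\mathbb P(\widehat r_n\ne r_0)=\mathcal O(e^{-cn\ln n})$ for some $c>0$.*

**Remark 3.1.** For $h_n=\ln n$, the order $n\ln n$ cannot be improved in general. Take standard Brownian motion ($r_0=0$, $\beta_0=1/2$) and $\psi\equiv1$. The $Z_{k,1}$ are then independent with law $\mathcal N(0,n/2)$. Hence, for some $c>0$ and all large $n$,
$$\mathbb P(\widehat r_n\neq0)=\mathbb P(Q_1<h_n)\ge\mathbb P(|Z_{0,1}|<1)^{N_1}\ge(c/\sqrt n)^{n/2}.$$

We also recover the almost sure consequences drawn in [3, Theorem 3.2].

**Corollary 3.1.** *Assume* A2.1 *and* (3.1). *Almost surely, $\widehat r_n=r_0$ for all large $n$. For each $s\in[0,1[$, almost surely,*

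$$\big|X(s)-\widetilde X_{\max(\widehat r_n,1)}(s)\big|=\mathcal O\big(n^{-(r_0+\beta_0)}\sqrt{\ln n}\big).$$

The point $s=1$ is omitted because it belongs to a block only when it is a knot, in which case the error there is zero.

## 4. Auxiliary results and proofs

### 4.1. An auxiliary result

**Lemma 4.1.** *Let $r\geq 1$, let $\mathcal I$ be a block and let $f\in C^r(\mathcal I)$. Then*

$$\sup_{\mathcal I}|f-\widetilde f_r|\le|\mathcal I|^r\sup_{s,s'\in\mathcal I}\big|f^{(r)}(s)-f^{(r)}(s')\big|.$$

**Proof.** The function $g=f-\widetilde f_r$ has $r+1$ distinct zeros in $\mathcal I$. By Rolle's theorem, each of $g,g',\dots,g^{(r)}$ vanishes somewhere in $\mathcal I$. Hence $\sup|g^{(j)}|\le|\mathcal I|\sup|g^{(j+1)}|$ for $j<r$, and $\sup|g^{(r)}|\le\sup_{s,s'}|g^{(r)}(s)-g^{(r)}(s')|$. Finally, $g^{(r)}$ and $f^{(r)}$ differ by a constant on $\mathcal I$. $\square$

In the next two proofs $r$ is fixed. We write $N=N_r$, $Z_k=Z_{k,r}$ and $Z=(Z_0,\dots,Z_{N-1})$, so that $Q_r=|Z|^2/N$ for the Euclidean norm $|\cdot|$.

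### 4.2. Proof of Proposition 3.1

We first show that, for some constant $\Lambda>0$ and all $k$,

$$\mathrm E\,Z_k^2\le\Lambda,\qquad\sum_{\ell=0}^{N-1}|\operatorname{Cov}(Z_k,Z_\ell)|\le\Lambda.\tag{4.1}$$

Put $M=(2rm_2)^r$, so that $n^r|\mathcal I_p|^r\le M$. For $f(t)=\mathrm E(X(t)Z_k)$, linearity and Lemma 4.1 give

$$\|Z_k\|_2^2=n^r(f-\widetilde f_r)(\bar t_k)\le 2M\sup_t\|X^{(r)}(t)\|_2\,\|Z_k\|_2 .$$

Thus $\|Z_k\|_2\le B:=2M\sup_t\|X^{(r)}(t)\|_2$, which is finite by A2.1(i).

Next, there is a constant $A$ such that

$$|K^{(r+1,r+1)}(s,t)|\le A|s-t|^{-2},\qquad s\ne t.\tag{4.2}$$

Indeed, since $|s-t|\le1$, this follows from A2.1(iii) when $r=r_0$. When $r<r_0$, the left side is bounded by A2.1(i).

Let $\bar t_k\in\mathcal I_p$ and $\bar t_\ell\in\mathcal I_q$ with $|p-q|\ge2$. Apply Lemma 4.1 on $\mathcal I_p$ to $\operatorname{Cov}(X(\cdot),Z_\ell)$, and then on $\mathcal I_q$ to $\operatorname{Cov}(X^{(r)}(s)-X^{(r)}(s'),X(\cdot))$. This gives

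$$|\operatorname{Cov}(Z_k,Z_\ell)|\le M^2\sup_{s,s'\in\mathcal I_p}\ \sup_{t,t'\in\mathcal I_q}\big|\operatorname{Cov}\big(X^{(r)}(s)-X^{(r)}(s'),\,X^{(r)}(t)-X^{(r)}(t')\big)\big| .$$

The rectangle $\mathcal I_p\times\mathcal I_q$ does not meet the diagonal. By the mean value theorem in each variable, the last covariance equals $(s-s')(t-t')$ times a value of $K^{(r+1,r+1)}$ on that rectangle. Therefore (2.2) and (4.2) yield

$$|\operatorname{Cov}(Z_k,Z_\ell)|\le AM^2(m_2/m_1)^2\,(|p-q|-1)^{-2}.$$

For fixed $k$, at most $3r$ indices $\ell$ have $|p-q|\le1$, and each contributes at most $B^2$ to the sum in (4.1). So (4.1) holds with
$$\Lambda=3rB^2+2rAM^2(m_2/m_1)^2\sum_{j\ge1}j^{-2}.$$

The eigenvalues $\lambda_i$ of the covariance matrix of $Z$ do not exceed its largest absolute row sum, so they lie in $[0,\Lambda]$. In an orthonormal eigenbasis, $Z-\mathrm EZ$ has independent $\mathcal N(0,\lambda_i)$ coordinates. Also $|Z|^2\le2|Z-\mathrm EZ|^2+2N\Lambda$ by (4.1). Hence

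$$\mathrm E\exp\Big(\frac{|Z|^2}{8\Lambda}\Big)\le e^{N/4}\prod_{i=1}^N\Big(1-\frac{\lambda_i}{2\Lambda}\Big)^{-1/2}\le e^{N/4}\,2^{N/2}\le2^N .$$

Markov's inequality gives $\mathbb P(|Z|^2\ge Nh)\le2^Ne^{-Nh/(8\Lambda)}$. Take for $C_1$ the largest value of $8\Lambda$ over $r=1,\dots,r_0$. If $r_0=0$ there is nothing to prove, and we set $C_1=1$. $\square$

### 4.3. Proof of Proposition 3.2

Fix $k$ and put $\mathcal F=\mathcal F_{t_k,t_{k+1}}$. The only observation time in $]t_k,t_{k+1}[$ is $\bar t_k$, which is not a knot. Consequently $\widetilde X_r(\bar t_k)$ and all $Z_\ell$ with $\ell\ne k$ are $\mathcal F$-measurable, and

$$Z_k-\mathrm E(Z_k\mid Z_0,\dots,Z_{k-1})=n^r\big(X(\bar t_k)-V\big)$$

for some square integrable, $\mathcal F$-measurable $V$. (For $k=0$ the conditioning is empty.) Among all such $V$, the norm $\|X(\bar t_k)-V\|_2$ is smallest for $V=\mathrm E(X(\bar t_k)\mid\mathcal F)$.

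Both $x=\bar t_k-t_k$ and $y=t_{k+1}-\bar t_k$ are at least $m_1/n$, so $xy/(x+y)\ge m_1/(2n)$. Since $r=r_0+1$, A2.1(iv) gives

$$\big\|Z_k-\mathrm E(Z_k\mid Z_0,\dots,Z_{k-1})\big\|_2\ \ge\ \sigma:=A_3\,(m_1/2)^{r_0+\beta_0}\,n^{1-\beta_0}.$$

As $Z$ is Gaussian, the conditional law of $Z_k$ given $Z_0,\dots,Z_{k-1}$ is normal, and its standard deviation is the left side above. Its density is therefore at most $(2\pi\sigma^2)^{-1/2}$. Multiplying these conditional densities, we find that $Z$ has a density bounded by $(2\pi\sigma^2)^{-N/2}$.

The indicator of $\{|z|^2<Nh\}$ is at most $e^{N/2-|z|^2/(2h)}$, so

$$\mathbb P(|Z|^2<Nh)\le(2\pi\sigma^2)^{-N/2}\int_{\mathbb R^N}e^{N/2-|z|^2/(2h)}\,\mathrm dz=\Big(\frac{e\,h}{\sigma^2}\Big)^{N/2}.$$

This is the claim, with $C_2=e\,A_3^{-2}(2/m_1)^{2(r_0+\beta_0)}$. $\square$

### 4.4. Proof of Theorem 3.1

Since $p_n\ge r_0+1$, the definition of $\widehat r_n$ gives

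$$\mathbb P(\widehat r_n\ne r_0)\le\sum_{r=1}^{r_0}\mathbb P(Q_r\ge h_n)+\mathbb P(Q_{r_0+1}<h_n).$$

For $r\le r_0+1$ we have $N_r\ge n/2-r\ge n/4$. We may replace $N_r$ by $n/4$ in Propositions 3.1 and 3.2: this weakens a bound whose base is less than 1, and otherwise the new bound is at least 1. This proves (3.2).

Under (3.1), both bases in (3.2) tend to zero, so the right side is $\mathcal O(e^{-cn})$ for every $c>0$. Since $\varphi_n(\beta_0)\le n$ for $n\ge3$, (1.1) follows. If $h_n=\ln n$, both bases are eventually at most $n^{-\delta}$ for some $\delta>0$, which gives the last assertion. $\square$

### 4.5. Proof of Corollary 3.1

The first assertion follows from Theorem 3.1 and the Borel–Cantelli lemma. It remains to bound $R_n=X(s)-\widetilde X_r(s)$ for $r=\max(r_0,1)$. For large $n$, the point $s$ lies in a block $\mathcal I$, and

$$\|R_n\|_2\le A_1|\mathcal I|^{r_0+\beta_0}\le\varepsilon_n:=A_1(2rm_2/n)^{r_0+\beta_0}.$$

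For $r_0\ge1$, this follows from A2.1(ii) and Lemma 4.1 applied to $\mathrm E(X(\cdot)R_n)$. For $r_0=0$, it follows from A2.1(ii) because $\widetilde X_1(s)$ is a convex combination of the values of $X$ at the ends of $\mathcal I$.

The Gaussian variable $R_n$ thus satisfies $|\mathrm E R_n|\le\varepsilon_n$ and $\operatorname{Var}R_n\le\varepsilon_n^2$. Hence $\mathbb P\big(|R_n|>\varepsilon_n(1+2\sqrt{\ln n})\big)\le2n^{-2}$, and the Borel–Cantelli lemma concludes the proof. $\square$
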